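# Near-Minimax Learning of the Order and Configuration of Independent Classifiers That May Withhold an Answer

Claude

*Autonomous unpublished manuscript*

***Abstract*—A chain of $M$ classifiers, each with $K$ classification functions, must learn which functions to use and in which order to call them. Its only feedback is the overall reward, accuracy minus cost. Earlier regret bounds for this model keep the order fixed and grow as $K^M$ unless each classifier has one function that is best in every chain. We remove both restrictions for i.i.d. streams with binary labels and outputs, under two conditions: the classifiers are independent in one of two standard senses, and the system may call a single classifier and withhold its answer, which counts as an error. For any known family of orders, adaptive routings and decision rules, we obtain regret $O(M\sqrt{Kn}\ln^2 n+M^2K\phi^{-1}\ln^4 n)$ over $n$ periods, where $\phi$ is the frequency of the positive label. The classifiers share an initial random seed and exchange no learning messages. For $K\ge2$ and $n\ge M^2K$, a lower bound of $\Omega(M\sqrt{Kn})$ holds even when the order is fixed. Withholding is necessary: among bounds polynomial in $M,K$ and uniform in $\phi$, the best exponent of $n$ is $1/2$ with it and $2/3$ without it. The results are statistical, and our algorithms do not run in polynomial time.**

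## I. Introduction

Stream mining systems split a detection task among several classifiers. Each classifier can run one of several functions, which differ in accuracy and cost. A classifier may also end the processing of an instance early, so the cost depends on the order of the chain. The statistics needed to choose the functions and the order are rarely known in advance, and often only the end-to-end result can be measured.

Xu, Tekin and van der Schaar [1] posed this as a bandit problem in which all classifiers observe one overall reward. Their general algorithm tests all $K^M$ chains. Their local algorithm has regret linear in $K$, but requires *monotone contribution*: the best function of a classifier must not depend on the rest of the chain. Both algorithms keep the order fixed, and [1] leaves ordering as an open direction. The two restrictions are linked. A cheap, weak filter may be the right choice at the head of a chain and an expensive, sharp one at its tail, so reordering can itself destroy monotone contribution.

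We show that independent classifiers can learn the functions, the order and even the decision rule together, with regret whose leading term is $M\sqrt{Kn}$ up to logarithms (Theorem 2). Choosing the functions for a fixed order already costs that much (Theorem 3). The bound does not depend on the number of candidate chains or on how strongly their components interact.

The algorithm uses an action that is never correct: it occasionally calls one classifier and, depending on the output, withholds the answer. The overall reward then reveals information about that classifier alone. Such probes are expensive, so we use them only to build a rough model. We then correct the model with the rewards of nearly optimal chains, which are cheap to collect. The correction roughly squares the error of the model. We also prove that without withholding, regret of order $\mathrm{poly}(M,K)\sqrt n$ is impossible (Theorem 4).

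The upper bound is a case of a general bandit result (Theorem 1). Suppose that the mean reward of every arm is the expectation of an arbitrary known bounded function of at most $W$ out of $D$ independent coins, and that one coin can be tossed at the price of one period. Then regret $O(\sqrt{WDn}\ln^2 n)$ is attainable, which is the rate for linear rewards up to logarithms.

We do not cover drifting streams, arbitrary dependence between classifiers, or labels that are arbitrary functions of hidden concepts. Section III gives the exact model.

## II. Related Works

Joint ordering and configuration of stream classifiers was studied in [2] with known classifier performance. Factored bandits [3] sharpen the local approach of [1], and they also require a best choice in each coordinate that is the same in every context. For non-polynomial rewards and adversarial data, the regret can be as large as if all combinations were unrelated arms [4].

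Orders and adaptive policies over independent components can be learned with polynomial regret under semi-bandit feedback, which reveals the outcome of every component called [5]–[7]. With the total reward alone, polynomial $\sqrt n$ bounds are known for particular problems, including prophet inequalities, Pandora's box and posted pricing [8], [9]. Zhuo, Gupta and Nagarajan [10] treat Markov decision processes under this feedback, with regret exponential in the episode length in general and better bounds for ordered processes. These algorithms exploit the form of the optimal policy, and several are computationally efficient. Ours needs probes but no such form. Table I summarizes the comparison.

| | Feedback | Learns the order | Main restriction |
|---|---|---|---|
| [1], global | overall | no | regret grows as $K^M$ |
| [1], local; [3] | overall | no | one function is best in every chain |
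| [5]–[7] | per component | yes | independence, monotone objective |
| [8], [9] | overall | for Pandora's box | independence, specific objective |
| This paper | overall | yes | independence, probes |

TABLE I. COMPARISON WITH EXISTING WORKS

The closest method is that of Liu and Wang [11], who explore and then linearize a parametric reward. They obtain $\sqrt n$ regret with larger powers of the dimension and with constants that depend on curvature conditions. The idea that a rough estimate suffices for linearization is therefore not ours. The obstacle to the optimal rate is that regression can amplify linearization errors by the square root of the dimension [12].

We combine phased elimination with a determinant-maximizing design [13] and the one-step correction with sample splitting used in semiparametric statistics [14]. What is new is a way to prevent the amplification: a design built in stages from fresh estimates, a matching allocation of probes, and a dimension-free bound on the nonlinear terms. Theorem 3 adapts standard multi-task lower bound arguments (see [15]) and the limit on the Fisher information of one bit [16]. Lemma 4 is in the spirit of moment identifiability for mixtures of product distributions [17].

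## III. System Model

### A. Data stream and classifiers

In each period an instance with label $z\in\{+,-\}$ arrives. Classifier $m$ has functions $f_{m,1},\dots,f_{m,K}$. When called, a function returns a bit and incurs a random cost in $[0,1/(2M)]$. Periods are i.i.d. with an unknown law, and $\phi=P(z=+)>0$.

**Assumption 1.** *(Independence) For every choice of one function per classifier, the $M$ bits are independent given $z=+$, and the expected cost of each function is unchanged by conditioning on the other classifiers' bits. In addition, one of the following holds for all choices, and the learner knows which:*

*(i) the bits are independent unconditionally;*

*(ii) the bits are independent given $z=-$, and $\phi\le 1/2$.*

Case (i) covers conjunctive queries: the classifiers work independently on independent concepts, and $z=+$ when all concepts are present. Case (ii) is the naive Bayes model.

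### B. Plans, cost and reward

A *plan* $\mathbf a$ consists of one function for each classifier and a decision tree. Each internal node calls a classifier not yet called and branches on its bit. Each leaf gives an answer $\tilde z\in\{+,-,\bot\}$, where $\bot$ means that the answer is withheld. A *filter chain* is a plan that calls the classifiers in a fixed order, answers $-$ at the first 0, and answers $+$ if all $M$ bits are 1.

As in [1], the reward is

$$r=\mathbf 1(\tilde z=z)-d,\tag{1}$$

where $d\le1/2$ is the total cost of the functions called. Only $r$ is available for learning. The bits serve only to execute the plan.

### C. Optimal plan with complete information

For each function, let $\theta^+$ be the mean of its bit given $z=+$, and let $\theta^c$ be $2M$ times its mean cost. Let $\theta^\circ$ be the mean of its bit, unconditionally in case (i) and given $z=-$ in case (ii).

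Let $P_\pm(p)$ and $C(p,\theta^c)$ be the answer probabilities and the expected cost of a plan when its bits are independent with means $p$. Its expected reward is

$$\mu_{\mathbf a}=u_{\mathbf a}+\phi\,v_{\mathbf a},\qquad u_{\mathbf a}=P_-(\theta^\circ)-C(\theta^\circ,\theta^c),\tag{2}$$

where

$$v_{\mathbf a}=\begin{cases}P_+(\theta^+)-P_-(\theta^+)&\text{in case (i)},\\ P_+(\theta^+)-C(\theta^+,\theta^c)-u_{\mathbf a}&\text{in case (ii)}.\end{cases}$$

Both $u_{\mathbf a}$ and $v_{\mathbf a}$ are known multilinear polynomials, bounded by 2 in absolute value on the unit cube.

The designer specifies any nonempty family $\mathcal A$ of plans, for example all $M!\,K^M$ filter chains, or all plans. The benchmark is $\mu^*=\max_{\mathbf a\in\mathcal A}\mu_{\mathbf a}$.

### D. The regret of learning

In each period the learner runs a plan in $\mathcal A$ or a *probe*, which is a plan that calls at most one classifier. For a known horizon $n\ge2$, the regret is

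$$R(n)=n\mu^*-\mathbb E\sum_{t=1}^n r(t).\tag{3}$$

Periods spent on probes are included.

## IV. Learning Algorithms

### A. Probes and the coin problem

Regard each unknown parameter as the bias of a coin. The answer is correct exactly when $r>0$, so probes can toss these coins.

- **For $\phi$:** answer $+$ and record whether the answer is correct.
- **For $\theta^c$:** call the function and withhold. Record 1 with probability $-2Mr$.
- **For $\theta^+$:** draw a fair bit $b$ and call the function. Answer $+$ if it returns $b$, and withhold otherwise. Repeat with fresh $b$ until the answer is correct, then record $b$. Each attempt succeeds with probability $\phi/2$, and the recorded bit has mean $\theta^+$.
- **For $\theta^\circ$:** do the same, replacing the answer $+$ by a fair random sign in case (i) and by $-$ in case (ii). Each attempt succeeds with probability at least $1/4$.

This leads to the following abstraction.

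**The coin problem.** There are $D$ coins with unknown biases $\theta=(\theta_0,\dots,\theta_{D-1})$, where $\theta_0=\phi>0$. Each coin is designated *common* or *rare*, and coin 0 is common. A fresh independent toss takes at most 4 periods in expectation for a common coin and at most $4/\phi$ for a rare one.

Each plan in a finite set $\mathcal A$ gives independent rewards with mean $\mu_{\mathbf a}(\theta)=u_{\mathbf a}(\theta)+\theta_0v_{\mathbf a}(\theta)$. The polynomials $u_{\mathbf a},v_{\mathbf a}$ are known, multilinear, free of $\theta_0$, and bounded by 2 in absolute value on $[0,1]^D$. No rare coin appears in $u_{\mathbf a}$. The set $I(\mathbf a)$ of coins in $\mu_{\mathbf a}$ has size at most $W$, where $1\le W\le D$. The reward of every period lies in $[-1,1]$.

By (2), our model is a coin problem with $W=3M+1$ and $D=3MK+1$, in which the coins $\theta^+$ are rare.

### B. Corrected elimination algorithm

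Let $\ell=\lceil c\ln n\rceil$ for a sufficiently large absolute constant $c$, and let $\varepsilon_{\min}=\ell^2\sqrt{WD/n}$.

(0) *Initialization*: For each set $I$ that occurs as some $I(\mathbf a)$, and each point of the grid $\{0,n^{-2},\dots,1\}^I$, keep one plan that is best at that point among those with $I(\mathbf a)=I$. The kept plans form the initial active set $\mathcal A_0$. Toss coin 0 until it has shown 1 exactly $8\ell$ times. If this takes $T$ tosses, set $\hat\phi=4\ell/T$.

(1) *Exploration phases*: Run a phase for each $\varepsilon=1,\frac12,\frac14,\dots$, as long as $\varepsilon\ge\varepsilon_{\min}$ and at least two plans are active. Set

$$\tau=\frac{\varepsilon}{14\sqrt{W\ell}},\qquad N=\Big\lceil 21000\,W\ell^2\Big(\frac{\ell}{\varepsilon}+\frac1{\hat\phi}\Big)\Big\rceil.\tag{4}$$

Let $s_i=N$ for common coins and $s_i=\lceil N\hat\phi\rceil$ for rare coins. A *pilot* tosses each coin $i$ afresh $s_i$ times and returns the frequencies.

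*Step 1 (scales).* Draw a pilot $\theta'$ and set

$$\rho_i^2=\frac{3\ell}{s_i}\Big(2\theta_i'(1-\theta'_i)+\frac{5\ell}{s_i}\Big).$$

The *sensitivity vector* $g_{\mathbf a}(y)$ of a plan at a point $y$ has coordinates $\rho_i\,\partial_i\mu_{\mathbf a}(y)/\tau$. For a list $B$ of plans, with repetitions allowed, let $\Lambda_B$ be the diagonal matrix with entries $1+|\{\mathbf b\in B:i\in I(\mathbf b)\}|/W$, and let

$$V_B(y)=\Lambda_B+\sum_{\mathbf b\in B}g_{\mathbf b}(y)g_{\mathbf b}(y)^T.$$

*Step 2 (design).* Start with $B$ empty. In stage $j=1,2,\dots$, draw a new pilot $\tilde\theta$ and choose a list $B_j$ of active plans that maximizes

$$\ln\det V_{B+B_j}(\tilde\theta)-\ln\det V_B(\tilde\theta)-\lambda_j|B_j|,\qquad\lambda_j=1+42j/\ell.\tag{5}$$

If $B_j$ is empty, stop and keep this last $\tilde\theta$. Otherwise append $B_j$ to $B$.

*Step 3 (measurement).* Toss each coin $i$ afresh $\lceil s_i(\Lambda_B)_{ii}\rceil$ times, obtaining frequencies $\hat\theta$. Run each entry $\mathbf b$ of $B$ for $\lceil\tau^{-2}\rceil$ periods, obtaining an average reward $\bar r_{\mathbf b}$.

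*Step 4 (elimination).* For each active plan $\mathbf a$, compute

$$\hat\mu_{\mathbf a}=\mu_{\mathbf a}(\hat\theta)+\sum_{\mathbf b\in B}w_{\mathbf b}\big(\bar r_{\mathbf b}-\mu_{\mathbf b}(\hat\theta)\big),\qquad w_{\mathbf b}=g_{\mathbf b}(\tilde\theta)^TV_B(\tilde\theta)^{-1}g_{\mathbf a}(\tilde\theta).\tag{6}$$

Deactivate the plans whose estimate is more than $2\varepsilon$ below the largest estimate.

(2) *Exploitation phase*: Run one active plan until period $n$.

Let $\Delta$ be the difference between the best and second best expected rewards in $\mathcal A$, with $\Delta=0$ in case of a tie.

**Theorem 1.** *There is an absolute constant $C_0$ such that, in every coin problem, the corrected elimination algorithm satisfies*

$$R(n)\le C_0\min\Big\{\sqrt{WDn}\,\ln^2n,\ \frac{WD\ln^4n}{\Delta}\Big\}+C_0\frac{WD\ln^4 n}{\phi}.\tag{7}$$

*Proof:* See Appendix A. ■

**Theorem 2.** *Under Assumption 1, for every family $\mathcal A$, the algorithm with the probes of Section IV-A satisfies*

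$$R(n)=O\Big(\min\Big\{M\sqrt{Kn}\,\ln^2n,\ \frac{M^2K\ln^4n}{\Delta}\Big\}+\frac{M^2K\ln^4n}{\phi}\Big).\tag{8}$$

*Proof:* Apply Theorem 1 with $WD\le16M^2K$. ■

The algorithm needs neither $\Delta$ nor $\phi$. The gap-dependent bound is linear in $K$, as for the local algorithm of [1], although it has a higher power of $\ln n$. Every decision depends only on the common rewards and on a seed loaded at initialization. Each classifier can therefore run its own copy without learning messages.

The efficiency comes from a difference in scale. Up to logarithms, and for fixed $\phi$, a phase uses $WD/\varepsilon$ probes at constant regret each and $WD/\varepsilon^2$ ordinary periods at regret $O(\varepsilon)$ each. So few probes suffice only if the sensitivities of the plans in $B$ are estimated $\sqrt W$ times more accurately than we can guarantee for all plans at once. This accuracy holds for plans chosen before the pilot is drawn. Step 2 therefore continues until a fresh pilot asks for no new plan.

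Theorem 1 also applies outside classification. Taking $v_{\mathbf a}=0$ and a dummy coin $\theta_0=1$ gives the $O(\sqrt{WDn}\ln^2n)$ bound stated in the introduction. For example, suppose a seller offers one item to $M$ independent buyers, chooses their order and one of $K$ prices in $(0,1]$ for each, and observes only the revenue. If buyers may be skipped, an offer to a single buyer is a toss, and the regret is $O(M\sqrt{Kn}\ln^2n)$.

## V. Performance Limits

We first show that the leading term of (8) is optimal up to logarithms.

**Theorem 3.** *Let $K\ge2$ and $n\ge M^2K$, and let $\mathcal A$ contain the $K^M$ filter chains of one fixed order. Every algorithm that learns from the overall reward, even if it may run arbitrary plans, has*

$$R(n)\ge M\sqrt{Kn}/640$$

*on some stream that satisfies Assumption 1(ii) with $\phi=1/2$.*

*Proof:* See Appendix B. ■

Withholding never improves the current reward. Nevertheless, it changes the attainable rate.

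**Theorem 4.** *Consider streams that satisfy Assumption 1, with no restriction on how small $\phi$ is.*

*(a) With withholding, a variant of the algorithm has $R(n)=O(M^{3/2}K\sqrt n\,\ln^3n)$.*

*(b) Suppose the plans in $\mathcal A$ never withhold, and the learner may also run plans that involve at most four classifiers. Then an algorithm that never withholds has $R(n)=O((MK)^4n^{2/3}\sqrt{\ln n})$.*

*(c) For every $n$ there are $M,K=O(\ln n)$ such that, when $\mathcal A$ is the set of filter chains, every algorithm that learns from the overall reward and never withholds has $R(n)\ge n^{2/3}/64$ on some stream of type (ii). This holds even if it may run any plan that always answers.*

*Proof:* See Appendix C. ■

## VI. Conclusion

For independent classifiers that may withhold an answer, monotone contribution is unnecessary, and learning the order and the decision rule adds only logarithmic factors to the leading term of the minimax regret. Without withholding, the best exponent of the horizon compatible with polynomial dependence on $M$ and $K$, uniformly in $\phi$, rises from $1/2$ to $2/3$. It remains open whether the optimal rate can be reached efficiently given an offline optimizer, and whether the term in $1/\phi$ can be removed from (8).

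## Appendix A
## Proof of Theorem 1

If $WD\ell^4>n$ or $\phi<1/n$, then (7) follows from $R(n)\le2n$. Assume otherwise, and imagine that the algorithm completes all its phases even if they pass period $n$.

We will exclude $n^{O(1)}$ failure events. Each has probability at most $n^{O(1)}e^{-\ell}$, given a past with no failure. The exponents are absolute because $\ell\le n$. For large $c$, the probability of any failure is thus at most $1/n$, and failures add at most 2 to the regret. We write $\|x\|_V^2=x^TVx$.

*Initialization.* Since $|\partial_i\mu_{\mathbf a}|\le8$ on the cube, rounding to the grid changes a mean by at most $8/n$. Hence $\mathcal A_0$ contains a plan within $16/n$ of $\mu^*$. Also,

$$|\mathcal A_0|\le\big((D+1)(n^2+1)\big)^W\le e^{W\ell}.$$

By the Chernoff bound, $4\ell/\phi\le T\le16\ell/\phi$ except with probability $2e^{-\ell}$. Thus $\phi/4\le\hat\phi\le\phi$.

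*Scales.* Fix a phase and put $\sigma_i^2=\theta_i(1-\theta_i)$. By Bernstein's inequality, a frequency based on $s$ tosses has error at most $\sqrt{2\sigma_i^2\ell/s}+\ell/s$, except with probability $2e^{-\ell}$. This error is at most $\sigma_i^2/2+2\ell/s$, and $x(1-x)$ is 1-Lipschitz on $[0,1]$. Therefore

$$\frac{3\ell}{s_i}\Big(\sigma_i^2+\frac{\ell}{s_i}\Big)\le\rho_i^2\le\frac{9\ell}{s_i}\Big(\sigma_i^2+\frac{3\ell}{s_i}\Big).\tag{9}$$

*Bounded errors.* Let $Y$ be the error of a later frequency based on at least $\lambda s_i$ tosses, where $1\le\lambda\le3n$. Put $\varrho=\rho_i/\sqrt\lambda\ge n^{-O(1)}$. By (9), Bernstein's inequality and Cauchy–Schwarz, $P(|Y|>\varrho)\le2e^{-\ell}$.

The variable $Y\mathbf 1(|Y|\le\varrho)$ has a mean $b$ with $|b|\le2e^{-\ell}$. Replace it by $-\varrho\,\mathrm{sgn}(b)$ with independent probability $|b|/(\varrho+|b|)$. The result has mean zero, is bounded by $\varrho$, and equals $Y$ except with probability $n^{O(1)}e^{-\ell}$. We count a discrepancy as a failure. We may then treat the errors in Step 2 as independent, centered and bounded by $\rho_i$. In Step 3 the bound is $\rho_i/\sqrt{(\Lambda_B)_{ii}}$.

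**Lemma 1.** *Let $\delta_i$ be independent and centered, with $|\delta_i|\le\rho_i$. Fix a plan $\mathbf a$ and sets $U_i$ of coins with $i\notin U_i$. Let $\delta_U$ equal $\delta$ on $U$ and zero elsewhere, and define*

$$\xi_i=\frac{\rho_i}{\tau}\big(\partial_i\mu_{\mathbf a}(\theta+\delta_{U_i})-\partial_i\mu_{\mathbf a}(\theta)\big).$$

*Then $P(\|\xi\|>1/\ell)\le e^{-2W\ell}$ and $P\big(\|\xi\|>1/(\ell\sqrt W)\big)\le e^{-2\ell}$.*

*Proof:* Write $\partial_S$ for the mixed derivative at $\theta$, and $x_S=\prod_{i\in S}x_i$ for weights $x_i$. Let $h$ be multilinear in at most $W$ variables and bounded by 2 on the cube. Parseval's identity for independent bits with means $\theta_i$ gives $\sum_S(\partial_Sh)^2\sigma_S^2\le4$.

Apply the same identity to the derivative of $h$ in a set $S'$ of variables, which is bounded by $2\cdot2^{|S'|}$. With $\omega_i=\sigma_i^2+1/(4W)$, expanding the products yields

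$$\sum_S(\partial_Sh)^2\omega_S\le\sum_{S'}(4W)^{-|S'|}\,4\cdot4^{|S'|}\le4(1+1/W)^W<11.\tag{10}$$

Put $\kappa=36\ell/N$. By (4) and (9), $\rho_i^2\le\kappa\omega_i$ for common coins, $\rho_i^2\le\kappa\omega_i/\phi$ for all coins, and $\rho_0^2\le\kappa\phi$. Moreover, $2p\kappa\le\phi$ for $2\le p\le2W\ell$.

Bonami's inequality [18, Ch. 9] states that a multilinear polynomial in independent fair signs, with coefficients $c_S$, has squared $L^p$ norm at most $\sum_S(p-1)^{|S|}c_S^2$ for $p\ge2$. By convexity in each coordinate, replacing $\delta_i$ by a fair sign times $\rho_i$ can only increase such a norm. Using also Minkowski's inequality and $|S|\le2^{|S|-1}$, we get

$$(\mathbb E\|\xi\|^p)^{2/p}\le\sum_i(\mathbb E|\xi_i|^p)^{2/p}\le\tau^{-2}\sum_{|S|\ge2}(2p)^{|S|-1}\rho_S^2(\partial_S\mu_{\mathbf a})^2.\tag{11}$$

If $0\notin S$, then $(\partial_S\mu_{\mathbf a})^2\le2(\partial_Su_{\mathbf a})^2+2\phi^2(\partial_Sv_{\mathbf a})^2$. Since $u_{\mathbf a}$ has no rare coin and $2p\kappa\le\phi$, the summand is at most

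$$4p\kappa^2\omega_S\big((\partial_Su_{\mathbf a})^2+(\partial_Sv_{\mathbf a})^2\big).$$

If $S=\{0\}\cup S'$, the summand is at most

$$\kappa\phi\,(2p\kappa/\phi)^{|S'|}\omega_{S'}(\partial_{S'}v_{\mathbf a})^2\le2p\kappa^2\omega_{S'}(\partial_{S'}v_{\mathbf a})^2.$$

By (10), the right side of (11) is at most $110p\kappa^2/\tau^2$. Markov's inequality gives $P(\|\xi\|>29\sqrt p\,\kappa/\tau)\le e^{-p}$. By (4), $29\sqrt{2W\ell}\,\kappa/\tau\le1/\ell$. Take $p=2W\ell$ and $p=2\ell$. ■

Write $g_{\mathbf a}$ and $V_B$ for the values at the true $\theta$, and $\tilde g_{\mathbf a}$ and $\tilde V_B$ for those at a pilot $\tilde\theta$. Apply Lemma 1 with $U_i$ equal to all coins other than $i$. Outside failure events, every pilot in Step 2 satisfies

$$\|\tilde g_{\mathbf a}-g_{\mathbf a}\|\le\frac1\ell\quad(\mathbf a\in\mathcal A_0),\qquad\|\tilde g_{\mathbf b}-g_{\mathbf b}\|\le\frac1{\ell\sqrt W}\quad(\mathbf b\in B),\tag{12}$$

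where $B$ is the list held *before* that pilot is drawn. Lemma 2, applied to the earlier stages, bounds the length of this list for the union bound.

We also need a consequence of the definition of $\Lambda_B$. If vectors $\xi_{\mathbf b}$ are supported on $I(\mathbf b)$ and have norm at most $\beta/\sqrt W$, then

$$\sum_{\mathbf b\in B}(\xi_{\mathbf b}^Tx)^2\le\frac{\beta^2}W\sum_{\mathbf b\in B}\sum_{i\in I(\mathbf b)}x_i^2\le\beta^2\|x\|_{\Lambda_B}^2.\tag{13}$$

**Lemma 2.** *As long as (12) holds, $|B_j|\le2^{1-j}D\ell$. Step 2 ends within $\log_2n+2$ stages, with $|B|\le2D\ell$ and $\tilde g_{\mathbf a}^T\tilde V_B^{-1}\tilde g_{\mathbf a}\le9$ for every active plan.*

*Proof:* Let $G(B'|B)=\ln\det V_{B+B'}-\ln\det V_B$, and let $\tilde G$ be its value at the current pilot. We claim that, for the current $B$ and every list $B'$ of active plans,

$$|\tilde G(B'|B)-G(B'|B)|\le7|B'|/\ell.\tag{14}$$

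By (12) and (13),

$$\big|\,\|x\|_{\tilde V_B}-\|x\|_{V_B}\big|\le\|x\|_{\Lambda_B}/\ell.$$

Hence each of $V_B,\tilde V_B$ is at most $e^{2/\ell}$ times the other in the semidefinite order.

Put $J=V_{B+B'}-V_B$. The function $H(V)=\ln\det(V+J)-\ln\det V$ is decreasing in $V$. If all eigenvalues of $V$ are at least 1 and $0\le t\le2/\ell$, then

$$\frac{d}{dt}H(e^{-t}V)=\mathrm{tr}\big((V+e^tJ)^{-1}e^tJ\big)\le(1+e^t)|B'|\le3|B'|.$$

Indeed, each entry of $B'$ contributes to $J$ one rank-one matrix and one diagonal matrix of trace at most 1. It follows that $|H(\tilde V_B)-H(V_B)|\le6|B'|/\ell$.

Next replace $g_{\mathbf b}$ by $\tilde g_{\mathbf b}$ for one entry of $B'$ at a time. We have $\ln\det(V+gg^T)=\ln\det V+\ln(1+\|g\|_{V^{-1}}^2)$, and $\ln(1+x^2)$ is 1-Lipschitz. Each replacement therefore changes the log-determinant by at most $1/\ell$. This proves (14).

Now let $B$ be the list before stage $j$. That stage could have chosen $B_j+B_{j+1}$, so (14) gives

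$$G(B_{j+1}|B+B_j)\le\lambda_j|B_{j+1}|+\frac7\ell\big(2|B_j|+|B_{j+1}|\big).$$

Stage $j+1$ could have chosen the empty list, so

$$G(B_{j+1}|B+B_j)\ge(\lambda_{j+1}-7/\ell)|B_{j+1}|.$$

Since $\lambda_{j+1}-\lambda_j=42/\ell$, we obtain $|B_{j+1}|\le|B_j|/2$.

For the first stage, $\rho_i\le1$ and $\tau^{-2}\le n$ give $\|\tilde g_{\mathbf a}\|^2\le64n^2$. If $x=|B_1|\ge1$, comparison with the empty list gives $x\le D\ln(66n^2x)$. Using $\ln x\le x/(2D)+\ln(2D)$, we get $x\le2D\ln(132n^3)\le D\ell$. The bounds on lengths and stages follow, since $D\ell\le n$.

For large $c$, the last stage has $\lambda_j\le2$. In that stage no single plan is better than the empty list, so $\ln(1+\tilde g_{\mathbf a}^T\tilde V_B^{-1}\tilde g_{\mathbf a})\le2$. ■

**Lemma 3.** *Outside failure events, $|\hat\mu_{\mathbf a}-\mu_{\mathbf a}(\theta)|\le\varepsilon$ for all active plans.*

*Proof:* Condition on everything before Step 3, which fixes the weights in (6). Put $\Lambda=\Lambda_B$ and $\alpha=\tilde V_B^{-1}\tilde g_{\mathbf a}$. By Lemma 2,

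$$\tilde g_{\mathbf a}-\sum_{\mathbf b}w_{\mathbf b}\tilde g_{\mathbf b}=\Lambda\alpha,\qquad\|\alpha\|_\Lambda^2+\|w\|^2\le9.\tag{15}$$

With the multilinear polynomial $F=\mu_{\mathbf a}-\sum_{\mathbf b}w_{\mathbf b}\mu_{\mathbf b}$, the error is

$$\hat\mu_{\mathbf a}-\mu_{\mathbf a}(\theta)=\big(F(\hat\theta)-F(\theta)\big)+\sum_{\mathbf b}w_{\mathbf b}\big(\bar r_{\mathbf b}-\mu_{\mathbf b}(\theta)\big).$$

By Hoeffding's inequality, the last sum exceeds $6\tau\sqrt{W\ell}$ in absolute value with probability at most $2e^{-2W\ell}$.

For the first term, write $\hat\theta=\theta+\delta$ and reveal the coordinates in order:

$$F(\hat\theta)-F(\theta)=\sum_i\delta_i\,\partial_iF(\theta+\delta_{<i}).$$

This is a martingale sum. For any plan $\mathbf b$, let $\hat g_{\mathbf b}$ have coordinates $\rho_i\partial_i\mu_{\mathbf b}(\theta+\delta_{<i})/\tau$. Since $|\delta_i|\le\rho_i/\sqrt{\Lambda_{ii}}$, the increments have predictable bounds whose squares sum to

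$$Q=\tau^2\Big\|\hat g_{\mathbf a}-\sum_{\mathbf b}w_{\mathbf b}\hat g_{\mathbf b}\Big\|_{\Lambda^{-1}}^2.$$

By Lemma 1 with $U_i=\{0,\dots,i-1\}$, the vectors $\hat g$ also satisfy (12) outside a failure event. Then (15), (13) and Cauchy–Schwarz give

$$\frac{\sqrt Q}{\tau}\le\|\alpha\|_\Lambda+\|\hat g_{\mathbf a}-\tilde g_{\mathbf a}\|+\Big\|\sum_{\mathbf b}w_{\mathbf b}(\hat g_{\mathbf b}-\tilde g_{\mathbf b})\Big\|_{\Lambda^{-1}}\le3+\frac2\ell+\frac6\ell\le4.$$

The Azuma–Hoeffding inequality with predictable bounds yields

$$P\big(|F(\hat\theta)-F(\theta)|>8\tau\sqrt{W\ell},\ Q\le16\tau^2\big)\le2e^{-2W\ell}.$$

A union bound over at most $e^{W\ell}$ plans finishes the proof, since $14\tau\sqrt{W\ell}=\varepsilon$. ■

*Proof of Theorem 1:* Without failure, a best plan of $\mathcal A_0$ stays active. After the phase with accuracy $\varepsilon$, all active plans are within $4\varepsilon$ of it. During that phase they are within $8\varepsilon$.

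A phase runs active plans for $O(WD\ell^2/\varepsilon^2)$ periods, at regret $O(WD\ell^2/\varepsilon)$ against the best plan of $\mathcal A_0$. It draws at most $\ell$ pilots, and $\mathrm{tr}\,\Lambda_B\le D+|B|\le3D\ell$. It therefore makes $O(ND\ell)$ common tosses and $O(N\phi D\ell)$ rare tosses. That many tosses take $O(ND\ell)$ periods in expectation.

There are at most $\ell$ phases. If the last has accuracy $\varepsilon_*$, their regret and that of the initialization total

$$O\big(WD\ell^4(1/\varepsilon_*+1/\phi)\big).\tag{16}$$

Exploitation costs at most $8n\varepsilon_{\min}$, and the restriction to $\mathcal A_0$ costs at most 16. Since $\varepsilon_*\ge\varepsilon_{\min}$, the first bound in (7) follows.

If $\Delta\le8\varepsilon_{\min}$, the first bound implies the second. Otherwise the best plan lies in $\mathcal A_0$ and is the only survivor once $4\varepsilon<\Delta$. Then $\varepsilon_*\ge\Delta/8$, exploitation costs nothing, and (16) gives the second bound. ■

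## Appendix B
## Proof of Theorem 3

Let costs be zero and $\phi=1/2$. Put $p=1/(4M)$ and $\eta=\frac1{20}\sqrt{K/n}\le p$. For $\gamma\in\{0,\dots,K\}^M$, define a stream as follows. Given $z=+$, all bits are 1. Given $z=-$, bits are independent, and $f_{m,k}$ returns 0 with probability $p+\eta\mathbf 1(\gamma_m=k)$. Draw the $\gamma_m$ independently, equal to 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,K\}$.

Consider a plan whose functions return 0 with probabilities $p_m$ given $z=-$. The all-ones pattern alone contributes at least $\frac12\prod_m(1-p_m)$ to its error, and the filter chain attains this value. Since $(1-2p)^M\ge1/2$, the plan loses at least $\eta/4$ for each classifier with $\gamma_m\ne0$ at which it does not select function $\gamma_m$.

Fix $\gamma$ and a plan, and let $f$ be its probability of being correct. Correctness is a function of independent bits, namely the label and the outputs that would occur if $z=-$. Bessel's inequality gives

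$$\sum_mp_m(1-p_m)(\partial f/\partial p_m)^2\le f(1-f).\tag{17}$$

Change one $\gamma_m$ from 0 to $k$. This affects $f$ only if the plan selects $f_{m,k}$, in which case it becomes $f'=f+\eta\,\partial f/\partial p_m$. Every outcome keeps at least half its probability, so $f'(1-f')\ge f(1-f)/4$. The Bernoulli divergence is at most $(f-f')^2/(f'(1-f'))$, and is zero if $f\in\{0,1\}$.

Let $P_\gamma$ be the law of the whole interaction. By (17) and the chain rule,

$$\sum_{m:\gamma_m=0}\ \sum_{k=1}^K\mathrm{KL}(P_\gamma\,\|\,P_{\gamma^{m\to k}})\le\frac{4n\eta^2}{p(1-p)}\le22nM\eta^2.$$

Each $\gamma_m$ is 0 with probability $1/2$. The divergence between $\gamma_m=0$ and $\gamma_m=k$, averaged over $m$, $k$ and the other coordinates, is therefore at most $44n\eta^2/K=0.11$. By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/4$.

When $\gamma_m=0$, the fraction of periods in which function $k$ is selected averages to $1/K$ over $k$. When $\gamma_m=k$, it thus averages to at most $1/K+1/4\le3/4$. The average regret is at least $\frac M2\cdot\frac n4\cdot\frac\eta4=M\sqrt{Kn}/640$. ■

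## Appendix C
## Proof of Theorem 4

*Part (a).* We may assume $\varepsilon_{\min}\le1$. Put $\phi_0=\varepsilon_{\min}/(12\sqrt{D\ell})$, and stop the initial tossing of coin 0 after at most $\lceil16\ell/\phi_0\rceil$ tosses. Work on the event $4\ell/\phi\le T\le16\ell/\phi$.

If the tossing finishes, then $\phi\ge\phi_0/5$. Continue as before. The last term of (7) is then $O(\sqrt{WDn}\,\ell^2\sqrt{D\ell})$.

Otherwise $\phi<\phi_0$. Run the phases for the polynomials $u_{\mathbf a}$ alone, with no rare coins, a dummy coin $\theta_0=1$, $\hat\phi=1$ and elimination threshold $4\varepsilon$. Each true mean differs from $u_{\mathbf a}$ by at most $2\phi_0$. By (15) and Lemma 2, $\|w\|_1\le3\sqrt{2D\ell}$. The error in Lemma 3 thus increases by at most $2\phi_0(1+\|w\|_1)\le\varepsilon_{\min}$, and the proof of Theorem 1 gives regret $O(\sqrt{WDn}\,\ell^2+\ell/\phi_0)$.

In both cases the regret is $O(M^{3/2}K\sqrt n\ln^3n)$. ■

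For part (b), call $\nu(x_i=1\text{ for all }i\in S)$ a *moment of order* $|S|$ of a signed measure $\nu$.

**Lemma 4.** *Let $\nu$ be a real linear combination of $J$ product distributions on at most $M$ bits. If its moments of order less than $J$ are at most $\eta$ in absolute value, then $\|\nu\|_1\le(5M)^{J-1}\eta$.*

*Proof:* The case $J=1$ is immediate. Let $P$ be one of the product distributions, with means $p_m$, and let $\nu_{>m}$ be the marginal of $\nu$ on the coordinates after $m$. The measures $P_{\le m}\otimes\nu_{>m}$ lead from $\nu$ to a multiple of $P$ with norm at most $\eta$.

Step $m$ has norm $2\|\nu'\|_1$, where $\nu'$ is the marginal of $(x_m-p_m)\nu$ on the coordinates after $m$. The component $P$ vanishes in $\nu'$, and the moments of $\nu'$ of order less than $J-1$ are at most $2\eta$. By induction,

$$\|\nu\|_1\le\eta+4M(5M)^{J-2}\eta\le(5M)^{J-1}\eta.\qquad■$$

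*Part (b).* We may assume $MK\le n$. Ignoring functions that are never called, there are $O((MK)^4)$ always-answering plans involving at most four classifiers. Run each for $\lceil n^{2/3}\rceil$ periods. Choose $\theta'\in[0,1]^D$ to minimize the largest discrepancy between predicted means and observed averages, and commit to a best plan in $\mathcal A$ for $\theta'$. With probability at least $1-1/n$, the means under $\theta$ and $\theta'$ differ by at most $\eta=O(n^{-1/3}\sqrt{\ln n})$ on all the small plans.

Fix one function per classifier. By (2), an always-answering plan has mean

$$1-\phi+\nu_0(\text{it answers }+)-\sum_{m=1}^M\nu_m(\text{it calls }m).$$

Each $\nu_j$ is a linear combination of at most two product distributions and does not depend on the tree. For $m\ge1$, $\nu_m$ is a measure on the bits other than $m$.

A moment of $\nu_0$ of order at most three is the difference between the means of two small plans. Both call the classifiers in $S$, and they differ only in the answer on the all-ones pattern. For $\nu_m$, let them differ only in whether $m$ is called on that pattern. These moments therefore change by at most $2\eta$ between $\theta$ and $\theta'$. The plan that answers $-$ at once shows that $\phi$ changes by at most $\eta$.

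Lemma 4 with $J=4$ now bounds the change in the mean of every plan in $\mathcal A$ by $O(M^4\eta)$. The regret is $O((MK)^4n^{2/3}+nM^4\eta)$. ■

*Part (c).* Let $\phi$ be the power of two in $(n^{-1/3}/16,\,n^{-1/3}/8]$. Put $M=\log_2(4/\phi)$ and $K=3M$, and let costs be zero. Under $P_0$, all bits are fair and independent of each other and of the label. Under $P_\gamma$, with $\gamma$ uniform on $\{1,\dots,K\}^M$, the only change is that each $f_{m,\gamma_m}$ returns 1 whenever $z=+$. The best filter chain has error at most $5\phi/4$ under $P_0$ and at most $\phi/4$ under $P_\gamma$.

Consider a plan that always answers. Let $q$ be the fraction of bit patterns on which it answers $+$, and let $q_\gamma$ be its probability of answering $+$ given $z=+$ under $P_\gamma$. If it selects $h$ of the functions $f_{m,\gamma_m}$, then $q_\gamma\le2^hq$ and $1-q_\gamma\le2^h(1-q)$. Hence

$$|q_\gamma-q|\le2^h\min(q,1-q).$$

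Its error probabilities are $e_0=(1-\phi)q+\phi(1-q)$ and $e_\gamma=(1-\phi)q+\phi(1-q_\gamma)$. Since $e_\gamma(1-e_\gamma)\ge(1-\phi)^2q(1-q)$, the Bernoulli divergence from $e_0$ to $e_\gamma$ is at most $3\cdot4^h\phi^2q$. As $\mathbb E_\gamma4^h=(1+3/K)^M\le e$, its average over $\gamma$ is at most $9\phi^2q$.

Suppose the regret under $P_0$ is at most $n\phi/4$. Since $e_0\ge\phi+3q/4$, the expected sum of $q$ over the $n$ periods under $P_0$ is at most $n\phi$. Thus

$$\mathbb E_\gamma\,\mathrm{KL}(P_0\|P_\gamma)\le9n\phi^3\le9/512,$$

and the average total variation distance is below $0.1$.

Under $P_0$, the average of $q_\gamma$ over periods and over $\gamma$ is at most $\phi\,\mathbb E_\gamma2^h\le e^{1/3}/8<0.2$. Under $P_\gamma$ it is therefore below $0.3$. The average error then exceeds $\phi/2$, and the average regret exceeds $n\phi/4$.

In either case some stream has regret at least $n\phi/4>n^{2/3}/64$. ■
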